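# How Much Can Non-Consecutive Correlations Help? Limits of Pair-Based Learning of Hidden Markov Models with a Known Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy can a method of moments for *hidden Markov models* (HMMs) gain from non-consecutive pairs of observations? We study this question for the transition matrix of a stationary HMM with a known sensor, fixed dimensions and probabilities bounded away from zero. For $X$ states, let $\sigma_1\ge\dots\ge\sigma_n$, $n=X-1$, be the singular values of the centered observation matrix. We show that the multiple-lag estimator of Mattila et al. (2020) has asymptotic variance at least of order $\sigma_n^{-4}$, however many lags it uses. For generic transition matrices, a different single-pass estimator achieves $(\sigma_1\sigma_n)^{-2}$ from the same statistics with $n$ lags. This is the limit: for every such model, every fixed number of lags and small target error, no function of the empirical pair tables has a better local sample complexity. For fewer lags, we determine the generic trade-off to within one lag. Pairs can remain far from what the data allow. For binomial sensors whose $X\ge3$ rows merge at scale $\eta$, the generic sample complexity scales as $\eta^{-(4X-4)}$ for consecutive pairs, as $\eta^{-2X}$ for any fixed larger number of lags, and as $\eta^{-6}$ for lagged triplets, which is optimal among all estimators.

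## 1. Introduction

A *hidden Markov model* (HMM) consists of a Markov chain with transition matrix $P$ and a memoryless sensor with observation matrix $B$. Fitting it by maximum likelihood requires repeated passes over the data and can end in a local optimum. Methods of moments avoid both difficulties by compressing the data into small tables of co-occurrence frequencies, at some cost in accuracy.

Mattila et al. (2020) proposed to recover part of this accuracy by tabulating the pairs $(y_k,y_{k+\tau})$ for all lags $\tau=1,\dots,L$. For known $B$, they gave a convex procedure and proved it strongly consistent. In a synthetic example it reduced the error by about 25%. They suggested taking $L$ near the time-constant of the chain, and left open the sample efficiency of the method and the benefit of optimal weighting.

In this paper, we ask what the *best possible* use of these tables can achieve. The answer depends on the conditioning of the sensor. A sensor transmits some functions of the state well and others poorly, and a consecutive pair sees a transition between two poorly transmitted directions through two layers of attenuation. Over longer lags, the dynamics carry information into the well transmitted directions. We show that this can remove one layer of attenuation, but not both.

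### 1.1. Main Results and Outline

Throughout, $B$ is known, the dimensions are fixed and all probabilities are bounded below. Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the singular values of $B$ after subtracting its average row, and define

$$
s_L=\min_{1\le j\le\lceil n/L\rceil}\ \sigma_j\,\sigma_{n-(j-1)(L-1)}. \tag{1}
$$

This sequence is non-decreasing, with $s_1=\sigma_n^2$ and $s_L=\sigma_1\sigma_n$ for $L\ge n$. Our results are the following.

- **A lower bound for all pair-based methods.** At every model, and for error $\varepsilon$ below a threshold depending on $L$, any function of the tables needs order $(\varepsilon s_{L+1})^{-2}$ samples (Theorem 1).
- **An estimator that matches it to within one lag.** For generic $P$, order $(\varepsilon s_L)^{-2}$ samples suffice (Theorem 2). This order is optimal for $L=1$, $L=2$ and all $L\ge n$.
- **An unbounded improvement over the existing algorithm.** Its asymptotic variance is at least of order $\sigma_n^{-4}$ for every $L$ (Theorem 3). With $L\ge n$ and generic $P$, it loses a factor of order at least $(\sigma_1/\sigma_n)^2$.
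- **The remaining gap.** If $P$ is generic and the leading singular vector separates the states, the optimal sample size over all estimators has order $(\varepsilon\max\{\sigma_1\sigma_n,\sigma_1^3\})^{-2}$. Moments of order at most three attain it (Theorem 4).

Section 2 formulates the problem, and Section 3 expresses the moments in coordinates adapted to the sensor. Section 4 states the results. Related work is discussed in Section 5, and Section 6 evaluates the bounds on two families of sensors. Complete proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb 1$ for the all-ones vector and $e_j$ for the standard basis vectors. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\rm F}$. Matrix inequalities are entrywise. Positive constants $c,C$ may change from line to line and depend only on the quantities $X,Y,\beta$ below. In particular, *they depend neither on the singular values of the sensor nor on $L$*. Any further dependence is shown by a subscript.

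### 2.2. Hidden Markov Models

The state $x_k\in\{1,\dots,X\}$, $X\ge2$, and the observation $y_k\in\{1,\dots,Y\}$ satisfy

$$
[P]_{ij}=\Pr[x_{k+1}=j\mid x_k=i],\qquad [B]_{ia}=\Pr[y_k=a\mid x_k=i],
$$

and the observations are independent given the states. The chain starts in its stationary distribution $\pi$. We put $\Pi=\operatorname{diag}(\pi)$, $\mu=B^T\pi$ and $n=X-1$. Our assumptions are those of Mattila et al. (2020), with positivity made quantitative.

**Assumption 1.** $P\ge\beta$ and $B\ge\beta$ for a given $\beta>0$.

**Assumption 2.** $P$ and $B$ have rank $X$.

**Assumption 3.** $B$ is known.

### 2.3. Problem Formulation

The empirical pair tables of $y_1,\dots,y_N$ are

$$
[\hat M(\tau)]_{ab}=\frac{\#\{k\le N-\tau:\ y_k=a,\ y_{k+\tau}=b\}}{N-\tau},
$$

with $\hat M(\tau)=0$ if $\tau\ge N$. An *$L$-lag pair estimator* is any function, possibly randomized, of $\hat M(0),\dots,\hat M(L)$. This class contains every weighting scheme based on the tables, and the global minimizer of every moment-matching objective, convex or not.

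Let $0<\varepsilon\le\beta^2/6$. We call an estimator $\hat P$ *$\varepsilon$-reliable at $P$* if

$$
\Pr\nolimits_{P'}\big[\|\hat P-P'\|_{\rm F}>\varepsilon\big]<\tfrac14
$$

for every transition matrix $P'$ with $\|P'-P\|_{\rm F}\le3\varepsilon/\beta$. All such matrices satisfy $P'\ge\beta/2$.

**Problem 1.** Determine the least sample size $N_L(\varepsilon)$ at which some $L$-lag pair estimator is $\varepsilon$-reliable at $P$. Determine also its analog $N_*(\varepsilon)$ for estimators that see the whole sequence.

Our lower bounds therefore apply even to estimators that are told the neighborhood of $P$. The estimators that we construct do not use this information.

## 3. Moments in the Coordinates of the Sensor

Take a singular value decomposition

$$
\big(I-\tfrac1X\mathbb 1\mathbb 1^T\big)B=\sum_{j=1}^n\sigma_jv_jw_j^T .
$$

The vectors $v_j$ and $w_j$ are orthogonal to $\mathbb 1$, and $\sigma_1\le\sqrt X$. We call $(v_1,\dots,v_n)$ the *frame* of the sensor. The vectors $g_j=w_j-(\mathbb 1^TBw_j/X)\mathbb 1$ have entries bounded by 2 and satisfy

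$$
Bg_j=\sigma_jv_j. \tag{2}
$$

Thus $g_j(y_k)/\sigma_j$ has conditional mean $v_j(x_k)$ given the states.

Apply Gram–Schmidt to $\mathbb 1,v_1,\dots,v_n$ in the inner product $\langle f,h\rangle=f^T\Pi h$, obtaining $\mathbb 1,f_1,\dots,f_n$. Then

$$
F=[f_1\cdots f_n]=(I-\mathbb 1\pi^T)[v_1\cdots v_n]\,T(\pi),
$$

where $T(\pi)$ is upper triangular and smooth in $\pi>0$. We have $FF^T\Pi=I-\mathbb 1\pi^T$ and $\|F^T\Pi\|\le1$. Since $\pi\ge\beta$, also $\|F\|\le\beta^{-1/2}$. With the $n\times n$ matrix $Q=F^T\Pi PF$,

$$
PF=FQ,\qquad P^\tau=\mathbb 1\pi^T+FQ^\tau F^T\Pi. \tag{3}
$$

For $\tau\ge1$, the population table is therefore

$$
M(\tau)=B^T\Pi P^\tau B=\mu\mu^T+G^TQ^\tau G,\qquad G=F^T\Pi B.
$$

Row $j$ of $G$ equals $\sum_{i\ge j}\sigma_i\langle f_j,v_i\rangle w_i^T$, so its norm is at most $\sigma_j$. Hence, if $P'$ has the same stationary distribution as $P$,

$$
\|M'(\tau)-M(\tau)\|_{\rm F}\le\sum_{j,k}\sigma_j\sigma_k\,\big|[Q'^\tau-Q^\tau]_{jk}\big|. \tag{4}
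$$

In words, the tables show entry $(j,k)$ of each power of $Q$ with strength $\sigma_j\sigma_k$. The question is which entries of $Q,\dots,Q^L$ are needed to determine $Q$.

If also $P'\ge\beta/2$, Doeblin's bound and a telescoping sum give, with $\rho=1-\beta$,

$$
\|Q^\tau\|+\|Q'^\tau\|\le C\rho^\tau,\qquad \|Q'^\tau-Q^\tau\|\le C\tau\rho^{\tau}\|Q'-Q\|. \tag{5}
$$

## 4. Limits of Second-Order Methods of Moments

Assumptions 1–3 hold throughout this section.

### 4.1. A Lower Bound for All Pair Estimators

Define $s_L^+=s_L$ for $L\le2$, and $s_L^+=\min\{s_{L+1},\sigma_{\lceil n/L\rceil}^2\}$ for $L\ge3$. Then

$$
s_L\le s_L^+\le s_{L+1}\le\sigma_1\sigma_n .
$$

**Theorem 1.** *For each $L\ge1$ there is $\varepsilon_L>0$, depending only on $X,Y,\beta,L$, such that for every $(P,B)$ and every $\varepsilon\le\varepsilon_L$,*

$$
N_L(\varepsilon)\ \ge\ \frac{c}{(\varepsilon s_L^+)^2}\ \ge\ \frac{c}{(\varepsilon\sigma_1\sigma_n)^2}.
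$$

The proof (Appendices A and B) constructs a nearby $Q'$ whose powers agree with those of $Q$ in all strongly observed entries. Closeness of the population tables is not enough, since an arbitrary estimator could exploit fine arithmetic features of the counts. A local limit theorem rules this out.

*Remark 1.* The threshold $\varepsilon_L$ cannot in general be uniform in $L$. The row sums of the tables reveal the last $L$ observations, so for $L\ge N-1$ they reveal the whole sample, and Theorem 4(ii) below applies.

### 4.2. Estimating the Transition Matrix by Completion

The estimator reads only entries of strength at least $s_L$ and computes the others. If $L>n$, replace $L$ by $n$, which leaves $s_L$ unchanged. Put

$$
R=\lceil n/L\rceil,\qquad p_j=n-(j-1)(L-1),\quad j=1,\dots,R.
$$

**Step 1. Reading the Strong Entries.** Let $\hat\mu=\hat M(0)\mathbb 1$. Let $\hat\pi$ be the Euclidean projection of $\mathbb 1/X+\sum_jv_jg_j^T\hat\mu/\sigma_j$ onto the probability vectors with entries at least $\beta$. For $\tau=1,\dots,L$, set

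$$
[\hat\Lambda(\tau)]_{jk}=\frac{g_j^T\hat M(\tau)g_k}{\sigma_j\sigma_k}-(\hat\pi^Tv_j)(\hat\pi^Tv_k),\qquad
\hat Q_\tau=T(\hat\pi)^T\hat\Lambda(\tau)T(\hat\pi).
$$

By (2), $\hat Q_\tau$ estimates $Q^\tau$. Keep only its entries $(j,k)$ and $(k,j)$ with $j\le R$ and $k\le p_j$.

**Step 2. Completing Rows and Columns.** We compute estimates $\xi_{j,\tau}$ of $Q^\tau e_j$ and $\zeta_{j,\tau}$ of $(Q^T)^\tau e_j$, starting from $\xi_{j,0}=\zeta_{j,0}=e_j$. For $j=1,\dots,R$, and within each $j$ for $\tau=1,\dots,L$, solve

$$
\begin{aligned}
e_k^T\xi_{j,\tau}&=[\hat Q_\tau]_{kj}, && k\le p_j,\\
\zeta_{i,s}^T\,\xi_{j,\tau}&=\zeta_{i,s+1}^T\,\xi_{j,\tau-1}, && i<j,\ \ 1\le s<L.
\end{aligned} \tag{6}
$$

These are exactly $n$ linear equations for $\xi_{j,\tau}$. In the second line, both sides represent $[Q^{s+\tau}]_{ij}$. Obtain $\zeta_{j,\tau}$ in the same way, with $\xi$ and $\zeta$ exchanged and $\hat Q_\tau$ transposed.

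**Step 3. Reconstructing the Transition Matrix.** Let $\hat Q$ minimize

$$
\sum_{j=1}^R\sum_{\tau=1}^L\|\hat Q\xi_{j,\tau-1}-\xi_{j,\tau}\|^2 .
$$

Insert $(\hat\pi,\hat Q)$ in (3) with $\tau=1$, and project onto the stochastic matrices to obtain $\hat P$. If a linear system is singular, return any stochastic matrix.

### 4.3. Analysis of the Estimator

#### 4.3.1. Computational Cost

The data are read once, at cost $O(LN)$. The remaining work is independent of $N$. It consists of matrix products and factorizations, at most $4n$ linear systems of size $n$, one least-squares problem and two convex projections. No initial guess is needed.

#### 4.3.2. Accuracy

At the true values, the matrix of (6) is $K_j(Q)$, with rows $e_k^T$ for $k\le p_j$ and $e_i^TQ^s$ for $i<j$, $1\le s<L$. The design matrix in Step 3 is $J(Q)$, with columns $Q^se_j$ for $j\le R$, $0\le s<L$. Let $\gamma_L$ be the least $n$-th singular value among $J(Q)$ and all $K_j(Q)$, $K_j(Q^T)$. It is a continuous function of $P$ and the frame, and *does not involve $\sigma_1,\dots,\sigma_n$*.

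**Theorem 2.**

*(i) If $\gamma_L\ge\gamma>0$ and $N\ge4X$, then*

$$
\mathbb E\|\hat P-P\|_{\rm F}^2\le\frac{C_\gamma}{Ns_L^2}.
$$

*Consequently, for $\varepsilon$ below a threshold depending only on $X,Y,\beta,\gamma,L$,*

$$
\frac{c}{(\varepsilon s_L^+)^2}\le N_L(\varepsilon)\le\frac{C_\gamma}{(\varepsilon s_L)^2}. \tag{7}
$$

*(ii) For each frame, $\gamma_L>0$ for Lebesgue-almost every $P$. Moreover, for each $\delta>0$ there is $\gamma>0$, independent of the sensor, such that the matrices $P\ge\beta$ with $\gamma_L<\gamma$ have measure at most $\delta$.*

Part (ii) is what we mean by *generic*. It is proved in Appendix C by exhibiting one permutation matrix for which all the systems are non-singular.

#### 4.3.3. Comparison with the Existing Multiple-Lag Algorithm

The algorithm of Mattila et al. (2020) has three stages.

1. A probability vector $\tilde\pi$ minimizes $\|\hat M(0)-\operatorname{diag}(B^T\tilde\pi)\|_{\rm F}$, and $\tilde A(0)=\operatorname{diag}(\tilde\pi)$.
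2. For $\tau=1,\dots,L$, a stochastic matrix $\tilde P_\tau$ minimizes $\|\hat M(\tau)-B^T\tilde A(\tau-1)\tilde P_\tau B\|_{\rm F}$, and $\tilde A(\tau)=\tilde A(\tau-1)\tilde P_\tau$.
3. The output is the stochastic matrix $\tilde P$ minimizing $\sum_{\tau=1}^L\|\tilde A(\tau-1)\tilde P-\tilde A(\tau)\|_{\rm F}^2$.

**Theorem 3.** *For every fixed $(P,B)$ and $L$, $\sqrt N(\tilde P-P)$ converges in distribution to a centered Gaussian matrix $\Xi$ with $\mathbb E\|\Xi\|_{\rm F}^2\ge c\,\sigma_n^{-4}$.*

The second stage inverts the sensor on both sides of each table. The third stage then gives the noisiest entries the same weight as the others. Appendix D shows that further lags do not average this noise away.

#### 4.3.4. Choice of Number of Lags

For generic $P$, (7) shows that $L=X-1$ gives the best dependence on the sensor available to pairs, and that more lags can only improve constants. Formula (1) tells when fewer lags suffice. For example, two lags are enough if $\sigma_j\sigma_{n+1-j}\ge\sigma_1\sigma_n$ for all $j$, as holds for every log-concave spectrum.

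### 4.4. Beyond Second-Order Moments

Let $U$ be the $X\times X$ matrix with rows $\pi^T$ and $v_1^T\Pi P^s$, and let $V$ have columns $\mathbb 1$ and $P^sv_1$, where $s=1,\dots,n$. Define $\gamma_*$ as the minimum of $\gamma_n$, the smallest singular values of $U$ and $V$, and the smallest gap between two entries of $v_1$. Put

$$
s_*=\max\{\sigma_1\sigma_n,\ \sigma_1^3\}.
$$

**Theorem 4.**

*(i) For every $(P,B)$ and $\varepsilon\le\beta^2/6$, we have $N_*(\varepsilon)\ge c/(\varepsilon s_*)^2$.*

*(ii) Suppose that $\gamma_*\ge\gamma>0$ and $N\ge4X$. There is a single-pass estimator, using moments of order at most three with total lag at most $2X-1$, whose mean squared error is at most $C_\gamma/(Ns_*^2)$. Hence $N_*(\varepsilon)\le C_\gamma/(\varepsilon s_*)^2$ for $\varepsilon\le c_\gamma$.*

*(iii) If $v_1$ has distinct entries, then $\gamma_*>0$ for almost every $P$.*

The proof is in Appendix E. When $\gamma_*\ge\gamma$, $L\ge n$ and $\varepsilon$ is small, the price of using only pairs is thus

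$$
\frac{N_L(\varepsilon)}{N_*(\varepsilon)}\asymp\max\Big\{1,\frac{\sigma_1^4}{\sigma_n^2}\Big\},
$$

with constants depending only on $X,Y,\beta,\gamma$.

## 5. Related Work

Kontorovich et al. (2013) analyzed consecutive pairs with a known sensor. Their sufficient sample size for discrete outputs scales as the inverse tenth power of the smallest singular value of $B$. The fourth power follows from direct inversion of the pair table, and we do not claim that case of Theorem 2 as new. Mattila et al. (2017) obtain asymptotic efficiency by adding a Newton step on the likelihood. That step returns to the raw data, so it is not covered by Theorem 1.

Lagged pairs were used by Hjalmarsson & Ninness (1998) and Andersson & Rydén (2009), before Mattila et al. (2020). The shift identity in (6) is the basic tool of realization theory (Ho & Kalman, 1966), and for $L\ge n$ our estimator is essentially an instrumental-variable regression. Our contribution is the completion scheme, the trade-off (1) and the matching obstructions.

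The closest structural work is that of Weiss & Nadler (2015), who treat two states with *identical* output distributions using pairs at three lags and consecutive triplets. Following Ito et al. (1992), they describe equivalent models by similarity transformations. Lemma 1(b) adapts that idea to full-rank sensors and to selected entries of finitely many powers. It is also known that longer observation windows can compensate for a rank-deficient sensor (Allman et al., 2009; Sharan et al., 2017). The estimator in Theorem 4(ii) is the spectral method of Chang (1996) and Anandkumar et al. (2012), applied to lagged copies of one scalar feature.

Abraham et al. (2023) give minimax rates for two-state HMMs with unknown emissions. With two states, $\sigma_1=\sigma_n$ and the separations found here disappear. Pham et al. (2026) study Gaussian HMMs with unknown, merging centers, observed through short independent trajectories. Their worst-case separation exponents grow linearly with the number of merging states, whereas our constant exponent in Section 6.1 concerns known sensors and generic dynamics. Neither work bounds what can be learned from pair tables. The link between low signal strength and moment order is familiar from multi-reference alignment (Perry et al., 2019) and from other weak-signal latent-variable models (Balanov et al., 2026).

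Finally, Hansen (1982) gives the optimal asymptotic covariance of weighted moment matching in a fixed model. Lemma 2 covers arbitrary functions of the tables, uniformly over sensors. Its proof follows the classical Fourier approach to local limit theorems for Markov chains (e.g., Nagaev, 1957).

## 6. Evaluation on Two Families of Sensors

In both examples, $P$ is fixed and generic, $\varepsilon$ is small and fixed, and $\eta\to0$.

### 6.1. Merging Output Distributions

Let $Y=X\ge3$, and let row $i$ of $B$ be the binomial distribution with $n$ trials and success probability $\frac12+\eta m_i$, for distinct numbers $m_i$. Expanding in powers of $\eta$ gives

$$
\big(I-\tfrac1X\mathbb 1\mathbb 1^T\big)B=E_1\operatorname{diag}(\eta,\dots,\eta^n)E_2 .
$$

Column $j$ of $E_1$ is the centered vector $(m_i^j)_i$. Both $E_1$ and $E_2$ are fixed and have rank $n$, because Vandermonde matrices are invertible and the Bernstein polynomials form a basis. Hence $\sigma_j\asymp\eta^j$.

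Multiplying this identity by $w_j/\sigma_j$ shows that $v_j$ lies within $O(\eta)$ of the span of the first $j$ columns of $E_1$. With suitable signs, the frame therefore converges, and the limit of $v_1$ has distinct entries. For almost every $P$, the numbers $\gamma_L$ and $\gamma_*$ stay bounded below. Theorems 1, 2 and 4 give:

| Information used | Order of the sample size | $X=5$ |
|---|---|---|
| Consecutive pairs | $\eta^{-(4X-4)}$ | $\eta^{-16}$ |
| Pairs, any fixed $L\ge2$ | $\eta^{-2X}$ | $\eta^{-10}$ |
| Lagged triplets, or the whole sequence | $\eta^{-6}$ | $\eta^{-6}$ |

The second lag nearly halves the exponent when $X$ is large, and further lags do not change it. By Theorem 3, the asymptotic variance of the existing algorithm is at least of the order in the first row.

### 6.2. A Threshold in the Number of Lags

Fix a frame and $1\le r<n$. Let $B=\frac1X\mathbb 1\mathbb 1^T+\sum_j\sigma_jv_jv_j^T$, with $\sigma_j=1/(2X)$ for $j\le r$ and $\sigma_j=\eta$ otherwise. If $rL<n$, then $s_L\asymp s_L^+\asymp\eta^2$. If $rL\ge n$, then $s_L\asymp s_L^+\asymp\eta$. Therefore

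$$
N_L(\varepsilon)\asymp
\begin{cases}
\varepsilon^{-2}\eta^{-4},& L<(X-1)/r,\\
\varepsilon^{-2}\eta^{-2},& L\ge(X-1)/r.
\end{cases}
$$

This holds for almost every $P$, including matrices whose time-constant is arbitrarily close to one. For ill-conditioned sensors, the useful number of lags is thus not determined by the time-constant.

## 7. Conclusion

For known sensors, uniformly positive models and generic dynamics, non-consecutive pairs reduce the dependence of the sample size on the sensor from $\sigma_n^{-4}$ to $(\sigma_1\sigma_n)^{-2}$. A single pass and linear algebra achieve this gain. No processing of a fixed number of pair tables goes further, while lagged triplets can.

For general spectra and $3\le L<n$, our two bounds can differ by one lag, and we have not determined the exact order there. We have also not tracked the dependence on $X$, $Y$ and $\beta$. These questions, and the extension to unknown sensors, remain open.

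## Appendix A. Perturbations That Pairs Barely See

**Lemma 1.** *Let $Q$ be an invertible $n\times n$ matrix and $t>0$. In each of the following settings there is an invertible $Q'$ with $\|Q'-Q\|_{\rm F}=t$ and $[Q'^\tau]_{jk}=[Q^\tau]_{jk}$ for all the indicated $(j,k,\tau)$.*

*(a) Given integers $\alpha_1,\dots,\alpha_n\ge0$ with sum at most $n-1$: whenever $\tau\le\alpha_j+\alpha_k$.*

*(b) Given $n\ge2$ and an integer $r\ge0$ with $p:=n-1-rL\ge r$: whenever $\tau\le L$ and either $\min(j,k)\le r$ or $\max(j,k)\le p$. If $r=0$, the restriction $\tau\le L$ can be dropped.*

*Proof.* (a) Choose unit vectors $u,z$ with $e_j^TQ^su=0$ and $z^TQ^se_j=0$ for all $j$ and $0\le s<\alpha_j$. Each is subject to at most $n-1$ linear constraints. Put $Q'=Q\pm tuz^T$. The two determinants average to $\det Q$, so one sign makes $Q'$ invertible.

The difference $Q'^\tau-Q^\tau$ is a linear combination of matrices $Q^auz^TQ^b$ with $a+b\le\tau-1$. If $\tau\le\alpha_j+\alpha_k$, then $a<\alpha_j$ or $b<\alpha_k$, so entry $(j,k)$ vanishes.

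(b) Choose $u\ne0$ with $e_j^Tu=0$ for $j\le p$, and $e_j^TQ^su=0$ for $j\le r$, $1\le s\le L$. These are $p+rL=n-1$ constraints. Choose $z\neq0$ in the same way for $Q^T$. Put

$$
Z=uz^T,\qquad Q_\theta=e^{\theta Z}Qe^{-\theta Z},\quad\theta\in\mathbb R .
$$

Since $e^{\pm\theta Z}-I$ is a multiple of $Z$, the difference $Q_\theta^\tau-Q^\tau$ is a linear combination of $ZQ^\tau$, $Q^\tau Z$ and $Z$. All three vanish at the indicated entries. Also $\det Q_\theta=\det Q$.

It remains to reach distance $t$. Let $\lambda=z^Tu$. If $\lambda=0$, then $Q_\theta$ is polynomial in $\theta$. Otherwise it has the form $A_0+e^{\lambda\theta}A_1+e^{-\lambda\theta}A_2$. In both cases it is either constant or unbounded. If it is unbounded, continuity gives the required $\theta$.

If it is constant, then $QZ=ZQ$, so $u$ is an eigenvector of $Q$. Its first entry is zero, because $p\ge1$. This is impossible when the rows $e_1^TQ^s$, $0\le s<n$, are independent. Such $Q$ are dense, since their defining determinant is a polynomial that is non-zero at a cyclic permutation. For any other $Q$, approximate it by such matrices and take a convergent subsequence of the corresponding $Q'$. The distance, the equalities of entries and the equality of determinants pass to the limit. ∎

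We apply the lemma with $t=3\varepsilon/\sqrt\beta$ and set $P'=\mathbb 1\pi^T+FQ'F^T\Pi$. Then $P'\mathbb 1=\mathbb 1$ and $\pi^TP'=\pi^T$. The bounds on $\|F\|$ and $\|F^T\Pi\|$ give

$$
3\varepsilon\le\|P'-P\|_{\rm F}\le3\varepsilon/\beta. \tag{8}
$$

So $P'\ge\beta/2$ is an invertible transition matrix. We use three choices, each of which bounds the strength $\sigma_j\sigma_k$ of every entry that changes at a lag $\tau\le L$.

- In (a), take $\alpha_i=L$ for $i<\lceil n/L\rceil$ and $\alpha_i=0$ otherwise. A changed entry has both indices at least $\lceil n/L\rceil$, so its strength is at most $\sigma_{\lceil n/L\rceil}^2$. This equals $s_L^+$ when $L=1$ or $n=1$.
- For $L=2$, let $j$ attain the minimum in (1). In (a), take $\alpha_i=2$ for $i<j$, $\alpha_i=1$ for $j\le i\le n-j$, and $\alpha_i=0$ otherwise. The sum is $n-1$. A changed entry has one index at least $n+1-j$ and the other at least $j$, so its strength is at most $s_2$.
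- For $n\ge2$, let $j$ attain the minimum defining $s_{L+1}$, and take $r=j-1$ in (b). Then $r(L+1)\le n-1$, so $p\ge r$. A changed entry has strength at most $\sigma_{r+1}\sigma_{p+1}=s_{L+1}$.

By (4) and (5), the best of these choices satisfies

$$
\sum_{\tau=1}^L\|M'(\tau)-M(\tau)\|_{\rm F}\le C\varepsilon s_L^+. \tag{9}
$$

Taking instead $r=0$ in (b), or $\alpha_1=0$ in (a) if $n=1$, gives

$$
\sum_{\tau=1}^\infty\|M'(\tau)-M(\tau)\|_{\rm F}\le C\varepsilon\sigma_1\sigma_n. \tag{10}
$$

## Appendix B. Proof of Theorem 1

**Lemma 2.** *For each $L$ there is $\delta_L>0$, depending only on $X,Y,\beta,L$, with the following property. Let $B\ge\beta$. Let $P,P'\ge\beta/2$ have the same stationary distribution and satisfy $\|P'-P\|_{\rm F}\le\delta_L$. Then, for every $N$, the two laws of $(\hat M(0),\dots,\hat M(L))$ have total variation distance at most*

$$
\frac14+\frac1{2\beta^2}\Big(N\sum_{\tau=1}^L\|M'(\tau)-M(\tau)\|_{\rm F}^2\Big)^{1/2}.
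$$

*Proof.* Suppose not. Then there is a sequence of counterexamples $(P,P',B,N)$ with $\|P'-P\|_{\rm F}\to0$. The laws of the full samples are within $CN\|P'-P\|_{\rm F}$ in total variation, so $N\to\infty$. Pass to a subsequence on which $P,P'\to P_\infty$ and $B\to B_\infty$. No rank condition is used below.

For symbols $a,b<Y$ and $1\le\tau\le L$, let $S_a$ count the occurrences of $a$, and let $S_{ab\tau}$ count those of $(a,b)$ at lag $\tau$. Collect these counts in $S\in\mathbb Z^d$. Let $\omega$ consist of the first $L$ and last $L$ observations. The row and column sums of each table are determined by $(S_a)$ and $\omega$, so $(S,\omega)$ determines all the tables. The two laws of $\omega$ are at distance $o(1)$, by convergence of the parameters and geometric mixing.

*Step 1: characteristic function.* For large $N$, choose at least $N/(8L+2)$ blocks of $3L+1$ consecutive times. Choose them to avoid the times in $\omega$, with at least $L$ times between any two blocks. Condition on the hidden path and on all observations outside the blocks. Then $S$ is a constant plus independent contributions from the blocks, and each filling of a block has probability at least $q=\beta^{3L+1}$.

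Fill a block with the symbol $Y$. Changing position $L+1$ to $a$ increases only $S_a$, by one. Changing next position $L+1+\tau$ to $b$ increases only $S_b$ and $S_{ab\tau}$, each by one. Every standard basis vector of $\mathbb Z^d$ is one of these increments or a difference of two. Hence, for $\theta$ in the period cube centered at zero, some increment $\nu$ satisfies $|1-e^{i\theta^T\nu}|\ge c_L\|\theta\|$.

The characteristic function of each block has squared modulus at most $1-q^2|1-e^{i\theta^T\nu}|^2$. Multiplying over blocks and averaging over the conditioning gives, under both models and on this cube,

$$
\big|\mathbb E[e^{i\theta^TS}\mid\omega]\big|\le e^{-c_LN\|\theta\|^2}. \tag{11}
$$

*Step 2: central limit theorem.* Up to bounded end terms, $S$ is an additive functional of the finite Markov chain of windows $(x_i,y_i)_{k\le i\le k+L}$. Along the sequence, its kernels converge and satisfy a uniform Doeblin condition in $L+1$ steps. The centered solutions of the Poisson equation are therefore bounded and converge.

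It follows that $S-\mathbb ES$ is a martingale with bounded increments, plus a bounded term. By mixing and Chebyshev's inequality, its averaged conditional covariances converge in probability to $\Sigma$, the limit of $\operatorname{Cov}(S)/N$ in the model $(P_\infty,B_\infty)$. These are the hypotheses of the central limit theorem for martingale arrays (Hall & Heyde, 1980, Corollary 3.1). Thus, under both models,

$$
(S-\mathbb ES)/\sqrt N\Rightarrow\mathcal N(0,\Sigma).
$$

The same holds given each of the finitely many values of $\omega$. Indeed, the terms within $N^{1/4}$ of either end are negligible, and by geometric mixing the conditioning changes the law of the other terms by $o(1)$.

*Step 3: local limit theorem.* By (11), $\Sigma$ is positive definite. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. Fourier inversion, with (11) as dominating bound, gives

$$
\sup_{s\in\mathbb Z^d}\Big|N^{d/2}\Pr[S=s\mid\omega]-\varphi_\Sigma\big((s-\mathbb ES)/\sqrt N\big)\Big|\to0 .
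$$

Add to $S$ an independent uniform vector on $[0,1)^d$, which loses no information. By Scheffé's lemma, its centered and rescaled conditional law converges to $\mathcal N(0,\Sigma)$ in total variation. Put $h=(\mathbb E_{P'}S-\mathbb E_PS)/\sqrt N$. By Pinsker's inequality for two Gaussians, the two laws of $(S,\omega)$ are at distance at most

$$
o(1)+\tfrac12(h^T\Sigma^{-1}h)^{1/2}. \tag{12}
$$

*Step 4: a covariance bound independent of $L$.* Given the hidden path, the observations are independent. If $f(Y)=0$, then

$$
\operatorname{Var}[f(y_k)\mid x_k=i]=\sum_{a<b}[B]_{ia}[B]_{ib}(f(a)-f(b))^2\ge\beta^2\|f\|^2 .
$$

So the indicators of the symbols $a<Y$ have conditional covariance with eigenvalues at least $\beta^2$.

Expand $\theta^TS$ in conditionally centered indicators. The bilinear terms for different pairs of times are orthogonal to each other and to all linear terms. The term for $\{k,k+\tau\}$ has variance at least $\beta^4\sum_{a,b}\theta_{ab\tau}^2$, because its covariance matrix is a Kronecker product of two of the above. The variance is at least the mean conditional variance, so

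$$
\theta^T\Sigma\theta\ge\beta^4\sum_{a,b,\tau}\theta_{ab\tau}^2. \tag{13}
$$

The stationary distributions agree, so $h$ has only pair coordinates. Hence

$$
h^T\Sigma^{-1}h=\sup_{\theta\neq0}\frac{(\theta^Th)^2}{\theta^T\Sigma\theta}\le\frac{\|h\|^2}{\beta^4}\le\frac N{\beta^4}\sum_{\tau=1}^L\|M'(\tau)-M(\tau)\|_{\rm F}^2 .
$$

With (12), this contradicts the choice of the sequence. ∎

*Proof of Theorem 1.* Let $\varepsilon_L=\min\{\beta^2/6,\ \beta\delta_L/3\}$, and take $P'$ satisfying (8) and (9). If $N\le c/(\varepsilon s_L^+)^2$, Lemma 2 bounds the total variation distance by $1/2$. By (8), the events $\|\hat P-P\|_{\rm F}\le\varepsilon$ and $\|\hat P-P'\|_{\rm F}\le\varepsilon$ are disjoint. They cannot both have probability above $3/4$ under their respective models. ∎

## Appendix C. Proof of Theorem 2

(i) Since $T$ is upper triangular, entry $(j,k)$ of $\hat Q_\tau$ depends only on $\hat\pi$ and on the numbers $g_i^T\hat M(\tau)g_l/(\sigma_i\sigma_l)$ with $i\le j$ and $l\le k$. For the entries kept in Step 1, all these numbers have $\sigma_i\sigma_l\ge s_L$. Call them, together with $\hat\pi$, the *inputs*.

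By geometric mixing, the empirical average of a bounded function of at most $2X$ consecutive observations has variance at most $C/N$. By (2), each of the numbers above therefore estimates $v_i^T\Pi P^\tau v_l$ with mean squared error at most $C/(Ns_L^2)$. Also $\mathbb E\|\hat\pi-\pi\|^2\le C/(N\sigma_n^2)\le C/(Ns_L^2)$.

At the exact inputs, induction in (6) gives $\xi_{j,\tau}=Q^\tau e_j$ and $\zeta_{j,\tau}=(Q^T)^\tau e_j$. Step 3 then returns $P$. The map from inputs to output does not involve the singular values. It consists of a bounded number of smooth operations, linear solves with smallest singular value at least $\gamma$, and a non-expansive projection. It is thus $C_\gamma$-Lipschitz within distance $c_\gamma$ of the exact inputs.

Outside this neighborhood, $\|\hat P-P\|_{\rm F}\le\sqrt{2X}$. So the output error is always at most $C_\gamma$ times the input error, which proves the first claim.

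This argument does not use invertibility of $P$. By uniform continuity of $\gamma_L$, for small $\varepsilon$ it applies with $\beta/2$ and $\gamma/2$ throughout the neighborhood in Problem 1. Markov's inequality and Theorem 1 give (7).

(ii) Partition $\{1,\dots,n\}$ into the sets

$$
I_i=\{i\}\cup\{p_{i+1}+1,\dots,p_i\}\quad(i<R),\qquad I_R=\{R,\dots,p_R\}.
$$

Each of the first $R-1$ sets has $L$ elements. The last has $n-(R-1)L\in\{1,\dots,L\}$ elements. Let $Q_0$ be a permutation matrix acting as one cycle on each set.

For $i<j\le R$ and $1\le s<L$, the rows $e_i^TQ_0^s$ run exactly once through the $e_k^T$ with $k>p_j$. Hence $K_j(Q_0)$ is a permutation matrix, and likewise $K_j(Q_0^T)$. The columns of $J(Q_0)$ include every $e_k$. The polynomial

$$
\det\big(J(Q)J(Q)^T\big)\prod_{j=1}^R\det K_j(Q)\det K_j(Q^T)
$$

is therefore not identically zero, and it vanishes only on a null set. For a fixed frame, $P\mapsto(\pi,Q)$ is a diffeomorphism from the positive stochastic matrices onto an open set, with inverse given by (3). Hence $\gamma_L>0$ for almost every $P$.

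If the uniform statement failed, there would be a convergent sequence of frames whose $m$-th member has $\gamma_L<1/m$ on a set of measure above $\delta$. By continuity and the reverse Fatou lemma, the limiting frame would have $\gamma_L=0$ on a set of measure at least $\delta$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 3

Write $A(\tau)=\Pi P^\tau$. At the population tables, each of the quadratic programs is strictly convex by Assumption 2, and its solution is strictly positive. The inequality constraints are therefore inactive nearby, and $\tilde P$ is locally a smooth function of the tables. Up to $O(1/N)$, the tables are an affine function of $S/N$. Step 2 of Appendix B and the delta method give the Gaussian limit.

Let $\dot P$ be the derivative of $\tilde P$ when $M(1)$ moves in the direction $w_nw_n^T$ and the other tables are fixed. This matrix has zero row and column sums. It thus corresponds to a change of norm at most one in the pair coordinates of $S/N$ alone. Applying (13) and Cauchy–Schwarz to the gradient of each entry of $\tilde P$ gives

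$$
\mathbb E\|\Xi\|_{\rm F}^2\ge\beta^4\|\dot P\|_{\rm F}^2 .
$$

Put $\Delta=\sigma_n^{-2}v_nv_n^T$, so that $B^T\Delta B=w_nw_n^T$ and $\Delta\mathbb 1=0$. After a small step $t$ in this direction, the second stage has the feasible zero-residual solution

$$
\tilde A(1)=A(1)+t\Delta,\qquad \tilde A(\tau)=A(\tau)\quad(\tau\ne1).
$$

All these matrices have row sums $\pi$, so the unconstrained minimizer in the third stage has unit row sums. Differentiating its normal equations gives

$$
W\dot P=\Pi\Delta-\chi\,P^T\Pi\Delta P,\qquad W=\sum_{\tau=0}^{L-1}A(\tau)^TA(\tau),
$$

where $\chi=0$ if $L=1$ and $\chi=1$ otherwise. With $Z=F^T\Pi\Delta F$, relation (3) yields

$$
F^TW\dot PF=Z-\chi\,Q^TZQ .
$$

Since $A(\tau)F=\Pi FQ^\tau$, (5) gives $\|F^TW\|\le C$ uniformly in $L$. The identity $Z=\sum_{k\ge0}(Q^T)^k(Z-Q^TZQ)Q^k$ and (5) give $\|Z\|_{\rm F}\le C\|Z-\chi Q^TZQ\|_{\rm F}$. Finally,

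$$
\operatorname{tr}Z=\sigma_n^{-2}v_n^T(I-\mathbb 1\pi^T)v_n=\sigma_n^{-2}.
$$

Hence $\|\dot P\|_{\rm F}\ge c\,\sigma_n^{-2}$. ∎

## Appendix E. Proof of Theorem 4

(i) Take $P'$ satisfying (8) and (10). By Pinsker's inequality and the two-point argument of Appendix B, it suffices to bound the Kullback–Leibler divergence between the full samples by $CN\varepsilon^2s_*^2$.

Let $c_0$ be a small constant, chosen below. If $\sigma_1>c_0$, the divergence is at most that between the hidden paths. This is at most $CN\varepsilon^2$, which suffices since $s_*\ge c_0^3$. Assume now that $\sigma_1\le c_0$.

Fix an observation sequence, and write

$$
\Pr[x_k=i\mid y_1,\dots,y_{k-1}]=\pi_i(1+\phi_k(i)),\qquad \ell_a(i)=[B]_{ia}/\mu_a-1 .
$$

Both vectors have $\pi$-mean zero, $\phi_1=0$, and $\|\ell_a\|\le C\sigma_1$ because $B-\mathbb 1\mu^T=FG$. Let $P^*=\Pi^{-1}P^T\Pi$. With entrywise products, Bayes' rule reads

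$$
\phi_{k+1}=P^*\big(\phi_k+\ell_{y_k}+\Gamma_{y_k}(\phi_k)\big),\qquad
\Gamma_a(\phi)=\frac{\phi\,\ell_a-\langle\phi,\ell_a\rangle(\mathbb 1+\phi+\ell_a)}{1+\langle\phi,\ell_a\rangle}.
$$

The vectors $\phi$ that represent probability distributions form a bounded convex set, on which the denominator is at least $\beta$. On this set, $\Gamma_a$ has $\pi$-mean zero, vanishes at $0$ and is $C\sigma_1$-Lipschitz. On mean-zero vectors, $(P^*)^\tau=F(Q^T)^\tau F^T\Pi$, so (5) applies. Iteration gives

$$
\phi_k=\sum_{\tau=1}^{k-1}(P^*)^\tau\big(\ell_{y_{k-\tau}}+\Gamma_{y_{k-\tau}}(\phi_{k-\tau})\big). \tag{14}
$$

Thus $\|\phi_k\|\le C\sigma_1$ and $\|\Gamma_a(\phi_k)\|\le C\sigma_1^2$. The same holds for the filter $\phi_k'$ of $P'$, with the same $\ell_a$ and $\Gamma_a$.

Let $\kappa=\max_k\|\phi_k'-\phi_k\|$. Subtracting the two versions of (14) gives $\kappa\le C\varepsilon\sigma_1+C\sigma_1\kappa$. For small $c_0$, this implies $\kappa\le C\varepsilon\sigma_1$. Substituting back,

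$$
\phi_k'-\phi_k=\sum_{\tau=1}^{k-1}\big((P'^*)^\tau-(P^*)^\tau\big)\ell_{y_{k-\tau}}+O(\varepsilon\sigma_1^2).
$$

The predictive probability of the symbol $b$ is $\mu_b(1+\langle\phi_k,\ell_b\rangle)$, and

$$
\langle(P^*)^\tau\ell_a,\ell_b\rangle=\frac{[M(\tau)]_{ab}}{\mu_a\mu_b}-1 .
$$

By (10), the two predictive distributions differ by at most $C\varepsilon(\sigma_1\sigma_n+\sigma_1^3)$. Their entries are at least $\beta$, so their divergence is at most $C\varepsilon^2s_*^2$. The chain rule completes the proof of (i).

(ii) If $\sigma_1\sigma_n\ge\sigma_1^3$, use Theorem 2 with $L=n$. Otherwise, let $D=\operatorname{diag}(v_1)$ and

$$
H_0=UV,\qquad H_1=UPV,\qquad H_2=UDV .
$$

By (2), each entry of these matrices is the expectation of a product of at most three variables $g_1(y_k)/\sigma_1$, at distinct times at most $2n+1$ apart. Empirical averages estimate the entries with mean squared error at most $C/(N\sigma_1^6)$.

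We have $H_0^{-1}H_2=V^{-1}DV$, and $D$ has distinct, known diagonal entries. Row $i$ of $V$ is therefore the unique solution $z^T$ of the linear system

$$
z^T\big(H_0^{-1}H_2-v_1(i)I\big)=0,\qquad z^Te_1=1 .
$$

Then $P=VH_0^{-1}H_1V^{-1}$. Define the estimator by inserting the empirical averages, solving these systems by least squares and projecting onto the stochastic matrices. In singular cases, return any stochastic matrix.

The pairs of $P\ge\beta$ and frame with $\gamma_*\ge\gamma$ form a compact set, on which all these systems have full rank. The estimator is thus $C_\gamma$-Lipschitz within distance $c_\gamma$ of the exact inputs. Both bounds follow as in Appendix C.

(iii) Write $v_1=a\mathbb 1+bf_1$ with $b\ne0$. By (3),

$$
P^sv_1=a\mathbb 1+bFQ^se_1,\qquad v_1^T\Pi P^s=a\pi^T+b\,e_1^TQ^sF^T\Pi .
$$

Hence $U$ and $V$ are invertible whenever $(Q^se_1)_{s=1}^n$ and $((Q^T)^se_1)_{s=1}^n$ are bases. This holds for a cyclic permutation matrix. By the argument of Appendix C, it holds for almost every $P$. Together with Theorem 2(ii), this gives $\gamma_*>0$ almost everywhere. ∎
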